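\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Spontaneous stratification under win-stay-lose-shift with dynamic aspirations on two-dimensional rod lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Equals who keep comparing their incomes need not remain equal. We prove this for the stochastic win-stay-lose-shift rule in which each player aspires to the mean payoff of its neighbors. Simulations of this rule have shown local checkerboard patterns and a steady state that forgets the initial condition. We show that it can undergo a phase transition to long-range order. For every prisoner's dilemma we give undirected two-dimensional lattices, made of two equivalent sublattices, on which there are at least two stationary states, provided that the noise per neighbor is small and positive and the interaction range is large enough for that noise. In each state one sublattice is rich and almost always defects, while the other is poor and cooperates about half of the time. Unless the game is additive, the lattice can be chosen vertex-transitive. For high temptation and a sucker's payoff in $[-1,0]$, a single lattice works for all noise levels $0\le k\le1$. The order survives any sufficiently small subsidy to the poor sublattice. Its cause is an exact identity for the force on a domain wall, which lets one phase invade horizontally and the other vertically, so that islands of either phase shrink. The nearest-neighbor square lattice is not covered.
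\end{abstract}

\maketitle

\section{Introduction}

The prisoner's dilemma is the standard description of a conflict between private and common interest. Since the work of Nowak and May \cite{NowakMay}, much of its theory has concerned players who sit on a network and copy successful neighbors. Cooperators can then survive in clusters, and the outcome depends strongly on the network \cite{SzaboFath}.

Players can also judge their own results without copying anyone. Under win-stay-lose-shift (WSLS), a player tends to keep its strategy when its payoff meets an aspiration and to switch otherwise \cite{NowakSigmund}. For the noiseless Pavlov version, the time needed to reach cooperation has been bounded on cycles and trees \cite{Dyer,MosselRoch}. For noisy rules with fixed aspirations, the main theoretical finding is that under weak selection the favored strategy does not depend on the network \cite{Du,Zhou}.

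Amaral, Wardil, Perc and da Silva \cite{Amaral} let the aspiration be the current mean payoff of the neighbors. Using master equations and simulations, they found that cooperation persists at high temptation, at a level that depends little on the network and not at all on the initial condition. Cooperation passes to second neighbors and forms checkerboard-like patterns, which they regarded as local and weakly correlated. This raises a basic question about the rule. Are such patterns always local, or can the comparison of payoffs split a whole population into two permanent classes?

Sublattice order is well understood for logit updating in potential games, where detailed balance reduces it to the Ising antiferromagnet \cite{Blume,SzaboBorsos}. That reduction is not available here. Neither is the monotone coupling of voter-type systems, such as the noisy majority vote, whose non-ergodicity on trees is proved in Ref.~\cite{DingHuang}. For another spatial game lacking both detailed balance and monotonicity, two stationary states were recently conjectured from simulations, and a proof was left open \cite{Misiak}. We know of no earlier proof of a phase transition for noisy WSLS on a finite-dimensional lattice.

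Our objective is to prove such a transition for the rule of Ref.~\cite{Amaral}, in every prisoner's dilemma, on suitable two-dimensional lattices of large but finite range. The idea that orientation-dependent motion of domain walls can stabilize two phases comes from Toom's automata \cite{Toom,BennettGrinstein}, and it also appears in the quadratic contact process \cite{LiuGuoEvans}. Our coarse graining is in the tradition of Refs.~\cite{BramsonGray,Durrett}. The final counting is a version of the Toom cycles of Swart, Szab\'o and Toninelli \cite{SST}, and lifetime bounds for finite Toom systems go back to Ref.~\cite{BermanSimon}. What is new is that payoff comparison itself drives the walls, on an undirected graph, and that this motion can be controlled although the process is not monotone.

The next section defines the dynamics and the lattices. In Sec.~\ref{results} we state the theorems, study walls in the mean-field limit, and then treat the stochastic process. Section~\ref{conclusions} discusses what the results do and do not settle.

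\section{Mathematical model}

Neighbors play the game
\[
\bordermatrix{~ & C & D \cr C & 1 & S \cr D & T & 0 \cr},\qquad T>1,\quad S\le0 .
\]
This includes the weak prisoner's dilemma $S=0$. We put $J=1-T-S$, so that $|J|<T-S$. The game is additive, or a donation game, when $J=0$.

Let $\eta_i=1$ if player $i$ cooperates and $\eta_i=0$ otherwise, and let $m_i$ be the fraction of its neighbors that cooperate. Its payoff is
\begin{equation}
u_i=w_i\,(S\eta_i+Tm_i+J\eta_im_i).
\end{equation}
For \emph{normalized} payoffs $w_i=1$. For \emph{absolute} payoffs $w_i$ is the degree of $i$ divided by a common unit, in which the noise $k$ is also measured. On a regular graph we take the degree as the unit, and the two conventions coincide.

\subsection{The update rule}

Each player revises at rate one and then switches strategy with probability
\begin{equation}\label{rule}
f\Big(\frac{\bar u_i-u_i}{k}\Big),\qquad f(x)=\frac1{1+e^{-x}},
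\end{equation}
where $\bar u_i$ is the mean payoff of its neighbors. For $k=0$ we take the limit $k\downarrow0$.

Define the \emph{field} $h_i=\bar u_i-w_iTm_i$ and the gain from defecting, $\delta_i=w_i[(T-1)m_i-S(1-m_i)]\ge0$. A defector switches at rate $\lambda_i$ and a cooperator at rate $\mu_i$, where
\begin{equation}
\lambda_i=f(h_i/k)\ \le\ \mu_i=f\big((h_i+\delta_i)/k\big).
\end{equation}
If $j$ is a uniformly chosen neighbor of $i$, and $l$ a uniformly chosen neighbor of $j$, then
\begin{equation}\label{field}
h_i=\E\,\Psi_{ij}(\eta_j,\eta_l),\qquad \Psi_{ij}(x,y)=w_j(Sx+Ty+Jxy)-w_iTx .
\end{equation}
In every case below either $w\equiv1$ or $J=0$. Hence on $[0,1]^2$ the function $\Psi_{ij}$ is nonincreasing in $x$ and nondecreasing in $y$. This does not make the process monotone, because a larger field speeds up both transitions.

\subsection{Rod lattices}

Let $K_1,K_2\subset\mathbb R$ be finite unions of bounded intervals with $\{-K_1,-K_2\}=\{K_1,K_2\}$. For a range $L$ put $K_s^L=\Z\cap LK_s$. Every site $(x,y)\in\Z^2$ hosts four players, of types $H_1,H_2,V_1,V_2$. The player of type $H_s$ owns the horizontal rod $(x+K_s^L)\times\{y\}$, and the player of type $V_r$ owns the vertical rod $\{x\}\times(y+K_r^L)$. Two players are neighbors if their rods are perpendicular and meet. Thus $H_s$ at $(x,y)$ and $V_r$ at $(x',y')$ are neighbors exactly when
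\[
x'-x\in K_s^L\quad\text{and}\quad y-y'\in K_r^L .
\]
The graph is undirected and bipartite. Translations and the mirror $x\mapsto-1-x$ are automorphisms that preserve the sublattices $H$ and $V$. The reflection $x\leftrightarrow y$ is an automorphism that exchanges them.

We use two examples. In a \emph{segment lattice}, $K_1$ and $K_2$ are centered intervals of different lengths. In a \emph{broken-rod lattice},
\[
K_1=[-\tfrac12,\tfrac12-\alpha]\cup[\tfrac12-\alpha+g,\tfrac12+g],\qquad K_2=-K_1,
\]
with $0<\alpha<1/2$ and any gap $g>0$. The automorphisms above act transitively on a broken-rod lattice, so all of its players are equivalent.

\section{Results and discussion}\label{results}

Call one sublattice \emph{rich} and the other \emph{poor}. Start with all rich players defecting and each poor player cooperating independently with probability $1/2$. We say that the dynamics is \emph{$\eps$-stratified} if, for both choices of the rich sublattice and all $t\ge0$,
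\begin{equation}\label{strat}
\Pb(\eta_i(t)=1)\le\eps\ \ \text{for rich } i,\qquad
\big|\Pb(\eta_j(t)=1)-\tfrac12\big|\le\eps\ \ \text{for poor } j .
\end{equation}

The polynomial $Q(p)=2T-4(T-S)p+Jp^2$ decreases on $[0,1]$, with $Q(0)>0$ and $Q(\frac12)=(1+7S-T)/4<0$. Let $p^*\in(0,\frac12)$ be its root. Since $Q(\frac14)=[15(T+S)+1]/16$, we have $p^*>\frac14$ whenever $S\ge-1$.

\begin{theorem}\label{main}
Fix $T>1$, $S\le0$ and one of the following settings.
\begin{itemize}
\item[(a)] $J\ne0$, any segment lattice, and normalized payoffs.
\item[(b)] $J\ne0$ and any broken-rod lattice with $\alpha<p^*$.
\item[(c)] $J=0$, the segment lattice with lengths $1\pm\theta$, where $\theta>0$ is small enough for the given game, and absolute payoffs in units of $2L^2$.
\end{itemize}
For every $\eps>0$ there is $k_0>0$ such that, for every $0<k<k_0$, the dynamics is $\eps$-stratified for all $L\ge L_0(k,\eps)$.
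\end{theorem}

At high temptation the range need not grow as the noise falls. The next theorem includes the value $k=0.1$ and the limit $k\to0$ considered in Ref.~\cite{Amaral}. It applies also to unscaled sums of payoffs, since using them only divides $k$ by the degree.

\begin{theorem}\label{high}
Take a broken-rod lattice with $\alpha=1/4$. For every $\eps>0$ there are $T_0$ and $L_0$ such that the dynamics is $\eps$-stratified for all $L\ge L_0$, $T\ge T_0$, $-1\le S\le0$ and $0\le k\le1$.
\end{theorem}

\begin{theorem}\label{robust}
The constants in Theorems \ref{main} and \ref{high} can be chosen so that the following also hold.
\begin{itemize}
\item[(i)] There is $\omega>0$, independent of $L$, such that the conclusion persists for all translation-invariant, finite-range switching rates in $[0,1]$ that differ from (\ref{rule}) by at most $\omega$.
\item[(ii)] On the $N\times N$ torus with $N$ large, (\ref{strat}) holds for all $t\le e^{c_0N}$, where $c_0>0$ does not depend on $N$.
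\end{itemize}
\end{theorem}

Part (i) covers a small permanent subsidy added to the payoffs of the poor sublattice.

These statements describe a phase transition. Limit points of time-averaged laws are stationary \cite[Prop.~I.1.8]{Liggett}. So for $\eps<1/4$ there are two distinct translation-invariant stationary states satisfying (\ref{strat}). In each of them about a quarter of the population cooperates. Up to errors of order $\eps(T-S)$, the rich earn $T/2$ per game and the poor earn $S/2$. In the equal mixture of the two states,
\[
\mathrm{Cov}(\eta_i,\eta_j)=-\tfrac1{16}+O(\eps)
\]
for any two players on opposite sublattices, however far apart.

At large noise the same lattices have only one stationary state. By \cite[Thm.~I.4.1]{Liggett}, a spin system is ergodic if the supremum over $i$ of the summed oscillations of the rate of $i$ in the other spins is less than the infimum of the sum of the two rates at a site. Put $\Delta=(T-S)\max_iw_i$. The oscillations of $u_i$ sum to at most $\Delta$ and those of $\bar u_i$ to at most $2\Delta$, so the first quantity is at most $3\Delta/(4k)$. The second is at least $2f(-\Delta/k)\ge1-\Delta/(2k)$. The dynamics is therefore ergodic for $k>5\Delta/4$.

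\subsection{Fronts in the mean-field limit}

A \emph{phase} gives cooperator density $0$ to its rich sublattice and $1/2$ to its poor one. A \emph{front} consists of a phase, called the left phase, and four real thresholds, one for each type. Its \emph{profile} gives a player the density of the left phase if its abscissa $x/L$ is at most the threshold of its type, and the density of the other phase otherwise.

The \emph{front field} of a type is the limit, as $L\to\infty$, of (\ref{field}) for a player of that type at its threshold, with $\eta$ replaced by the profile. The front \emph{advances} if this field is positive for the two types that are poor in the left phase and negative for the two that are rich.

\begin{lemma}\label{front}
In each of the settings (a)--(c) there is an advancing front. The same is true on a broken-rod lattice with $\alpha=1/4$ for the function $\Psi^\infty(x,y)=y-x-xy$.
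\end{lemma}

\begin{proof}
Let $H$ be rich in the left phase, with thresholds $\xi_s$ for $H_s$ and $\zeta_r$ for $V_r$. Denote the front fields by $h^H_s$ and $h^V_r$. It suffices to arrange that
\begin{equation}\label{goal}
h^V_1=h^V_2=-h^H_1=-h^H_2\ne0 .
\end{equation}
If the common value is positive, this front advances. If it is negative, its mirror image advances.

\emph{The force identity.} Put $\pi_s=|K_s|/(|K_1|+|K_2|)$. Let $Y_s$ be uniform on $K_s$, and define
\[
Z_{sr}=\xi_s-\zeta_r+Y_s,\qquad p_{sr}=\Pb(Z_{sr}<0),\qquad p_s=\sum_r\pi_rp_{sr},\qquad q_r=\sum_s\pi_sp_{sr}.
\]
The limiting weights are $w_s=1$ in (a) and (b), and $w_s=|K_s|$ in (c). We write $\Psi_{sr}$ for $\Psi_{ij}$ with $w_i=w_s$ and $w_j=w_r$. Primes denote independent copies.

A random neighbor of an $H_s$ player at $\xi_s$ has type $V_r$ with probability $\pi_r$ and abscissa $\xi_s+Y_s$. The next step leads to type $H_{s'}$ with probability $\pi_{s'}$, at abscissa $\xi_s+Y_s-Y'_{s'}$. From a $V_r$ player at $\zeta_r$, the two steps lead to $\zeta_r-Y_s$ and $\zeta_r-Y_s+Y_s'$. Therefore
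\begin{align}
h^H_s&=\E\,\Psi_{sr}\big(\tfrac12\ind{Z_{sr}<0},\ \tfrac12\ind{Z'_{s'r}<Z_{sr}}\big),\label{hH}\\
h^V_r&=\E\,\Psi_{rs}\big(\tfrac12\ind{Z_{sr}<0},\ \tfrac12\ind{Z'_{sr'}<Z_{sr}}\big),\label{hV}
\end{align}
where the indices that do not appear on the left are independent with law $\pi$.

For independent continuous $Z,Z'$ with the same law, $\Pb(Z'<Z)=\frac12$ and $\Pb(Z'<Z<0)=\frac12\Pb(Z<0)^2$. With $\bar w=\sum_s\pi_sw_s$, this gives
\begin{align*}
\bar h^H:=\sum_s\pi_sh^H_s&=\frac12\sum_{s,r}\pi_s\pi_r(w_rS-w_sT)p_{sr}+\frac{T\bar w}4+\frac J8\sum_r\pi_rw_rq_r^2,\\
\bar h^V:=\sum_r\pi_rh^V_r&=\frac12\sum_{s,r}\pi_s\pi_r(w_sS-w_rT)p_{sr}+\frac{T\bar w}4+\frac J8\sum_s\pi_sw_sp_s^2 .
\end{align*}
Subtracting, we obtain the net force on the wall:
\begin{equation}\label{force}
\bar h^V-\bar h^H=\frac{T+S}2\sum_{s,r}\pi_s\pi_r(w_s-w_r)p_{sr}+\frac J8\sum_s\pi_sw_s(p_s^2-q_s^2).
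\end{equation}

\emph{Settings (a) and (b).} Take $\zeta_1=\zeta_2=0$, $\xi_1=x_0+x_1$ and $\xi_2=x_0-x_1$. Then $Z_{sr}=Z_s$ and $h^V_r=\bar h^V$ do not depend on $r$, and $q_1=q_2=p:=\sum_s\pi_sp_s$. We have
\begin{align}
\bar h^V-\bar h^H&=\tfrac18J\,\pi_1\pi_2\,(p_1-p_2)^2,\label{var}\\
4(\bar h^V+\bar h^H)&=2T-4(T-S)p+\tfrac12J\Big(p^2+\sum_s\pi_sp_s^2\Big).\label{sum}
\end{align}
If $x_1$ is large, then $Z_1>Z_2$ surely. Since $\Psi$ is nonincreasing in $x$, and strictly increasing in $y$ for $x\le\frac12$, Eq.~(\ref{hH}) then gives $h^H_1>h^H_2$ for every $x_0$. The reverse holds if $-x_1$ is large. With $x_1$ bounded, (\ref{sum}) equals $Q(0)>0$ when $x_0$ is large and $Q(1)<0$ when $-x_0$ is large.

The Poincar\'e--Miranda theorem says that two continuous functions on a rectangle have a common zero if the first has opposite signs on the left and right sides and the second on the top and bottom. We thus obtain thresholds with $h^H_1=h^H_2=-\bar h^V$. By (\ref{var}), it remains to show that $p_1\ne p_2$ for these thresholds.

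Suppose that $p_1=p_2$. Then (\ref{sum}) gives $p_1=p_2=p=p^*$. Put
\[
\sigma_\pm=\E\big[\mathrm{sgn}(Z_1-Z_2)\,\ind{\pm Z_1>0,\ \pm Z_2>0}\big],
\]
with $Z_1,Z_2$ independent. Changing $s$ from $2$ to $1$ increases $\Pb(Z'_{s'}<Z_s)$ by $(\sigma_++\sigma_-)/2$ and $\Pb(Z'_{s'}<Z_s<0)$ by $\sigma_-/2$. Hence
\begin{equation}\label{contra}
0=8(h^H_1-h^H_2)=2T\sigma_++(2T+J)\sigma_- .
\end{equation}
Let $U_1,U_2$ be independent and uniform on $[0,1]$.

In (a) we may write $Z_s=|K_s|(U_s-p)$ and assume that $\chi:=1-|K_2|/|K_1|>0$. Then $\sigma_+=\chi(1-p)^2$ and $\sigma_-=-\chi p^2$. Using $Q(p)=0$, the right side of (\ref{contra}) is
\[
\chi\,[2T(1-2p)-Jp^2]=2\chi p\,[(T-1)p-S(2-p)]>0 .
\]

In (b) we have $\alpha<p<1-\alpha$, so we may write
\[
Z_1=U_1-p+g\ind{U_1>1-\alpha},\qquad Z_2=U_2-p-g\ind{U_2<\alpha}.
\]
Without the terms containing $g$, both $\sigma_\pm$ would vanish by symmetry. These terms do not change the signs of $Z_1$ and $Z_2$. They can only increase $\mathrm{sgn}(Z_1-Z_2)$, and they do so with positive probability on each of the two events. Thus $\sigma_\pm>0$, while $2T+J>0$.

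Both cases contradict (\ref{contra}), which proves (\ref{goal}). The function $\Psi^\infty$ corresponds to the formal values $(T,S,J)=(1,0,-1)$, with $p^*=\sqrt6-2\in(\frac14,\frac12)$. The argument for (b) applies to it without change.

\emph{Setting (c).} Label the indices $s,r=\pm1$, so that $w_s=1+s\theta$ and $\pi_s=w_s/2$. Put $p=p^*=T/[2(T-S)]$, and take
\[
\xi_s=\tfrac12-p+x_0+sx_1,\qquad \zeta_r=rx_2 .
\]
Near $\theta=x_0=x_1=x_2=0$ we have $p_{sr}=\frac12+(\zeta_r-\xi_s)/(1+s\theta)$. The functions $\Pb(Y'_{s'}-Y_s<x)$ are continuously differentiable in $(x,\theta)$. They equal $\frac12$ at $x=0$ and have $x$-derivative $1$ at $x=\theta=0$. So the front fields are continuously differentiable, and to first order
\begin{align*}
p_{sr}&=p-x_0-sx_1+rx_2+s\theta(\tfrac12-p),\\
2h^H_s&=(T-S)x_0+s\big[(2T-S)x_1-\theta(T-S)(\tfrac12-p)-\theta Tp\big],\\
2h^V_r&=(T-S)x_0-r\big[(2T-S)x_2+\theta Tp\big].
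\end{align*}
The four equations $h^V_r=x_3$, $h^H_s=-x_3$ have an invertible Jacobian in $(x_0,x_1,x_2,x_3)$. The implicit function theorem solves them for small $\theta$, with
\[
x_1+x_2=\theta\,\frac{(T-S)(\frac12-p)}{2T-S}+o(\theta).
\]
Since $T+S=1$, the exact identity (\ref{force}) now gives
\[
2x_3=\theta\pi_+\pi_-(p_{+-}-p_{-+})=\theta^2\,\frac{T(1-2p)}{4(2T-S)}+o(\theta^2).
\]
This is positive for small $\theta>0$, which proves (\ref{goal}).
\end{proof}

Equation (\ref{var}) shows the mechanism. At a vertical wall, the two kinds of horizontal player change class while seeing different fractions of poor neighbors. The non-additive part of the payoff turns the variance of this fraction into a force. At a horizontal wall the sublattices exchange roles, and the force favors the other phase.

\subsection{Drift of the local densities}

Fix an advancing front. From now on, rich and poor refer to its left phase. It suffices to treat this phase, because the reflection $x\leftrightarrow y$ gives the other. We allow the perturbed rates of Theorem~\ref{robust}(i) throughout; that class of rates is preserved by both reflections. We may assume that $\eps$ is small.

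Tile $\Z^2$ by the squares $\ell v+\{0,\dots,\ell-1\}^2$, $v\in\Z^2$, where $\ell=\lceil\gamma L\rceil$. Here $\gamma$ is a small constant and $L\ge1/\gamma$. A \emph{cell} $c$ consists of the $\ell^2$ players of one type in one square. Let $\rho_c$ be its cooperator density, $\xi_c$ the threshold of its type, and $x_c=\ell v_1/L$ its abscissa. Distances between cells are sup-norm distances between the points $\ell v/L$.

Choose $R_0$, depending only on $K_1$ and $K_2$, so that the first and second neighbors of the players in a cell lie in cells within distance $R_0$. Put $A=\max_c|\xi_c|+R_0+1$.

Each cell has two \emph{deviations},
\[
e_c=\begin{cases}\rho_c&\text{if $c$ is rich},\\ \frac12-\rho_c&\text{if $c$ is poor},\end{cases}
\qquad\qquad e'_c=\rho_c-\tfrac12 .
\]
The drift of $\rho_c$ is $D_c=\ell^{-2}\sum_{i\in c}[(1-\eta_i)\lambda_i-\eta_i\mu_i]$, up to an error of at most $\omega$ for perturbed rates. A deviation has the same drift up to sign. For real $a$ define the family
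\[
\mathcal D_a=\{e_c:\ x_c\le\xi_c+a\}\ \cup\ \{e'_c:\ x_c\le A+a\}.
\]
When its members are small, the left phase holds behind a front shifted by $a$, and for some distance ahead no density is much above $1/2$.

\begin{lemma}\label{drift}
In the setting of Theorem~\ref{main} with $k<k_0$, or of Theorem~\ref{high} with $T\ge T_0$, there are $a_0,\gamma,b,\omega>0$ such that the following holds for all large $L$, all $a$ and all cells $c$. If every member of $\mathcal D_a$ within distance $R_0$ of $c$ is at most $2\eps$, then every deviation $X\in\mathcal D_{a+a_0}$ of $c$ with $X\ge\eps/4$ has drift at most $-b$. In the setting of Theorem~\ref{high}, none of the constants depends on $T$, $S$ or $k$.
\end{lemma}

\begin{proof}
\emph{The sign of the field.} In this step the implied constants depend only on $\Psi$, $K_1$ and $K_2$. A neighborhood is a bounded union of rectangles with sides of order $L$. The neighborhoods of two players in one cell therefore differ in a fraction $O(\gamma)$, so $m_i$, $h_i$ and $\delta_i$ vary by $O(\gamma)$ within a cell. Also, all but a fraction $O(\gamma)$ of any neighborhood consists of whole cells.

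Write $\rho(l)$ for the density in the cell of $l$. It follows that $m_j$ is the mean of $\rho(l)$ over the neighbors of $j$, up to $O(\gamma)$, and that the mean of $\eta_jm_j$ over a cell is $\rho(j)m_j+O(\gamma)$. Hence
\begin{equation}\label{coarse}
h_i=\E\,\Psi_{ij}(\rho(j),\rho(l))+O(\gamma).
\end{equation}

Let $3d$ be the smallest modulus of the four front fields. Move the focal player a distance $y$ to the right of its threshold. By continuity there is $a_0\le1/8$ such that, for $0\le y\le2a_0$, its limiting field keeps its sign and has modulus at least $2d$. By the monotonicity of $\Psi$, the same holds for $y<0$. We require $\gamma\le a_0/2$.

Suppose that $e_c\in\mathcal D_{a+a_0}$. Then all cells within $R_0$ of $c$ have abscissa at most $A+a$, and so density at most $\frac12+2\eps$. Let $\rho^a$ be the profile shifted by $a$. The hypothesis gives, within this range,
\[
\rho\ge\rho^a-2\eps\ \text{ on the poor sublattice},\qquad \rho\le\rho^a+2\eps\ \text{ on the rich sublattice}.
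\]
Every player of $c$ lies at most $a_0+2\gamma\le2a_0$ beyond its shifted threshold. We insert these bounds in (\ref{coarse}), use that $\Psi$ is monotone and Lipschitz, and replace sums by integrals with error $O(1/L)$. The total error is $O(\eps+\gamma)$. For small $\eps$ and $\gamma$ we obtain, for all $i\in c$,
\begin{equation}\label{sign}
h_i\ge d\ \text{ if $c$ is poor},\qquad h_i\le-d\ \text{ if $c$ is rich}.
\end{equation}

\emph{The setting of Theorem~\ref{main}.} We have $h_i\ge\E\Psi_{ij}(\eta_j,0)\ge-\Delta m_i$ and $\delta_i\ge w_i(T-1)m_i$. So $h_i\le-d$ implies $\delta_i\ge d'$ for a constant $d'\in(0,d]$. Since $e^x/2\le f(x)\le e^x$ for $x\le0$, it also implies
\[
\frac{\lambda_i}{\mu_i}\le\frac{f(h_i/k)}{f((h_i+d')/k)}\le2e^{-d'/k}.
\]
Choose $k_0$ with $2e^{-d'/k_0}\le\eps/8$ and fix $k<k_0$. Let $\lambda_0>0$ be a lower bound for all $\lambda_i$, uniform in $L$, and put $b=\lambda_0\eps/16$ and $\omega=b/2$. Take $\gamma$ so small that $\lambda_i$ and $\mu_i$ vary by at most $b/2$ within a cell. The drift of $\rho_c$ is then within $b$ of $D=(1-\rho_c)\lambda_i-\rho_c\mu_i$, for any $i\in c$. There are three cases.
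\begin{itemize}
\item If $X=e'_c$, then $D\le(1-2\rho_c)\mu_i\le-\lambda_0\eps/2\le-2b$.
\item If $X=e_c$ and $c$ is rich, then $D\le\mu_i(\eps/8-\rho_c)\le-2b$.
\item If $X=e_c$ and $c$ is poor, then $\lambda_i\ge1-\eps/8$, so $D\ge1-2\rho_c-\eps/8\ge2b$.
\end{itemize}
In each case the drift of $X$ is at most $-b$.

\emph{The setting of Theorem~\ref{high}.} A cooperator's payoff now lies in $[-1,1]$, so
\[
\big|h_i-T\,\E\Psi^\infty(\eta_j,\eta_l)\big|\le1 .
\]
We apply the first step to $\Psi^\infty$, which makes $d$, $a_0$ and $\gamma$ independent of $T$, $S$ and $k$. If $e_c\in\mathcal D_{a+a_0}$, $k\le1$ and $T$ is large, (\ref{sign}) gives $\lambda_i\ge1-\eps/16$ in a poor cell and $\lambda_i\le\eps/16$ in a rich cell.

Now let $X=e'_c$, or let $X=e_c$ with $c$ rich. In both cases $\rho_c\ge\eps/4$ and $x_c\le A+a+a_0$. A fraction $\frac14-O(1/L)$ of the neighbors of $i\in c$ lie at least $L/4$ to its left. Since $a_0+2\gamma\le\frac14$, their cells have density at most $\frac12+2\eps$. For small $\eps$ and $\gamma$, at least one tenth of the neighbors of $i$ are therefore defectors adjacent to every player of $c$.

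The degree is at most $3L^2$ for large $L$, so each of these defectors earns at least $T\eps\gamma^2/12$. Thus $\bar u_i\ge T\eps\gamma^2/120-1$, and $\mu_i\ge1-\eps/16$ once $T\ge T_0$. The three cases above now give, respectively,
\[
D_c\le1-2\rho_c+\frac\eps{16}\le-\frac\eps8,\qquad
D_c\le\frac\eps{16}-\frac{15}{16}\rho_c\le-\frac\eps8,\qquad
D_c\ge1-2\rho_c-\frac\eps{16}\ge\frac\eps8 .
\]
We take $b=\omega=\eps/16$.
\end{proof}

\subsection{Erosion of islands}

Define the following constants, none of which depends on $L$:
\[
\tau=\frac1b,\quad W_1=\Big(\Big\lceil\frac{2\tau}\eps\Big\rceil+1\Big)R_0,\quad n_1=\Big\lceil\frac{2A+1}{a_0}\Big\rceil,\quad t_1=n_1\tau,\quad R=\Big\lceil\frac{n_1W_1}\gamma\Big\rceil .
\]
Squares $v,v'$ are \emph{near} if $|v-v'|_\infty\le R$. Each square is near $B=(2R+1)^2$ squares. A square is \emph{good} if the eight deviations of its cells are at most $\eps$.

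Let $M_c(t)$ be the martingale obtained by subtracting from $\rho_c(t)$ the time integral of its drift. For $n\ge1$, the \emph{block} $(v,n)$ is the square $v$ during $[(n-1)t_1,nt_1]$. It is \emph{faulty} if $|M_c(t)-M_c((n-1)t_1)|$ reaches $\eps/16$ in that interval for one of its four cells.

\begin{lemma}\label{sweep}
Suppose that no block $(v',n)$ with $v'$ near $v$ is faulty.
\begin{itemize}
\item[(i)] If all $v'$ near $v$ with $v'_1<v_1$ are good at time $(n-1)t_1$, then $v$ is good at time $nt_1$. The same holds with $v'_1>v_1$.
\item[(ii)] If all $v'$ near $v$ are good at time $(n-1)t_1$, then the deviations of $v$ are at most $2\eps$ throughout the block.
\end{itemize}
\end{lemma}

\begin{proof}
In the blocks considered, martingale increments are at most $\eps/8$ and drifts are at most $1$ in modulus. A deviation therefore grows by at most $5\eps/8$ in a time $\eps/2$.

Call a deviation $X$ \emph{controlled} on $[t',t]$ if, during that interval, its drift is at most $-b$ whenever $X\ge\eps/4$. Then
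\begin{equation}\label{relax}
X(t)\le\max\{X(t')-b(t-t'),\ \eps/4\}+\eps/8 .
\end{equation}
To see this, integrate from $t'$ if $X$ is never below $\eps/4$. Otherwise integrate from times at which $X<\eps/4$, and let these times tend to their supremum.

Suppose that at time $t'$ all members of $\mathcal D_a$ within distance $W\le n_1W_1$ of $v$ are at most $\eps$. We claim that those within $W-jR_0$ stay at most $2\eps$ until time $t'+\min\{\tau,(j+1)\eps/2\}$. For $j=0$ this follows from the growth bound. If it holds for $j$, Lemma~\ref{drift} shows that the members within $W-(j+1)R_0$ are controlled on that interval. By (\ref{relax}) they are at most $9\eps/8$ there, and so at most $2\eps$ for a further time $\eps/2$. This proves the claim.

Take $j=\lceil2\tau/\eps\rceil$. By Lemma~\ref{drift}, all members of $\mathcal D_{a+a_0}$ within $W-W_1$ are controlled on $[t',t'+\tau]$. Since deviations never exceed $1=b\tau$, (\ref{relax}) shows that they are at most $\eps$ at time $t'+\tau$.

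Repeat this step $n_1$ times, starting from $W=n_1W_1$ and $a=\ell v_1/L-A-1$. The initial family involves only squares to the left of $v$, and the final family contains all deviations of $v$. This proves the first half of (i). The mirror $x\mapsto-1-x$ preserves the tiling and the phase, and it gives the second half. For (ii), start with $a$ so large that $\mathcal D_a$ contains every deviation in range, and use the claim in each step.
\end{proof}

\subsection{Stability against fluctuations}

We now prove the three theorems. Call a point $z=(v,n)$ \emph{bad} if $v$ is not good at time $nt_1$. For $n\ge1$, call $z$ an \emph{error} if some block $(v',n)$ with $v'$ near $v$ is faulty. A bad point with $n=0$ is counted both as an error and as a faulty block.

\emph{Errors are rare.} Take $\kappa$ distinct blocks with $n\ge1$. In each of them choose a cell and a sign, and stop the signed increment of $M_c$ when it reaches $\eps/16$. Let $\mathcal M$ be the sum of these stopped martingales. Distinct blocks involve distinct switches. So the jumps of $\mathcal M$ have size $\ell^{-2}$, and their integrated rate is at most $\kappa\ell^2t_1$.

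The exponential martingale of a jump process, together with $e^x-1-x\le x^2$ for $|x|\le1$, gives
\[
\E\big[e^{y\mathcal M}\mid\eta(0)\big]\le\exp(\kappa t_1y^2/\ell^2),\qquad 0\le y\le\ell^2 .
\]
Take $y=\eps\ell^2/(32t_1)$, apply Markov's inequality, and sum over the $8^\kappa$ choices. Given $\eta(0)$, all $\kappa$ blocks are faulty with probability at most $\beta_0^\kappa$, where
\[
\beta_0=8\exp\big[-\eps^2\ell^2/(1024\,t_1)\big].
\]
Blocks with $n=0$ are faulty independently, each with probability at most $4e^{-2\eps^2\ell^2}\le\beta_0$ by Hoeffding's inequality. The bound $\beta_0^\kappa$ therefore holds for any $\kappa$ distinct blocks.

Each error is caused by one of at most $B$ blocks, and each block causes at most $B$ errors. Hence, for large $L$ and distinct points,
\begin{equation}\label{errors}
\Pb(z_1,\dots,z_\kappa\text{ are errors})\le\beta^\kappa,\qquad\beta=B\beta_0^{1/B},
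\end{equation}
and $\beta\to0$ as $L\to\infty$.

\emph{Every bad point has a cycle.} Consider closed walks whose steps change $n$ by $\pm1$ and move to a near square. An interior position is a \emph{valley} if it is a local minimum of $n$, and a \emph{peak} if it is a local maximum. A walk of length zero counts as one valley.

We construct, for every bad point $z$, a closed walk $\Gamma(z)$ from $z$ with three properties:
\begin{itemize}
\item its valleys lie at distinct errors;
\item if it has any steps, the first decreases $n$ and the last increases $n$;
\item every step that is not adjacent to a peak increases $v_1$.
\end{itemize}
We use induction on $n$. If $z$ is an error, take the walk of length zero. Otherwise $n\ge1$, and Lemma~\ref{sweep}(i) gives bad points $z'=(v',n-1)$ and $z''=(v'',n-1)$, with $v',v''$ near $v$ and $v'_1>v_1>v''_1$. Form the walk
\[
z,\ \Gamma(z'),\ z,\ \Gamma(z''),\ z .
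\]
Its first and last steps increase $v_1$, and the other two new steps are adjacent to the middle $z$, which is a peak. Its valleys are those of $\Gamma(z')$ and $\Gamma(z'')$. As long as two valleys lie at the same point, erase the part of the walk between them. This merges the two valleys and leaves every remaining peak with both of its steps. The resulting walk has the three properties, and its length satisfies
\begin{equation}\label{length}
|\Gamma(z)|\le|\Gamma(z')|+|\Gamma(z'')|+4 .
\end{equation}

\emph{Counting cycles.} Such a walk with $\kappa$ valleys has $\kappa-1$ peaks. At most $2(\kappa-1)$ of its steps fail to increase $v_1$, and each of these lowers $v_1$ by at most $R$. As the walk is closed, its length is at most $(2R+2)(\kappa-1)$. Each step has at most $2B$ choices, so there are at most $G^{\kappa-1}$ such walks from $z$, where $G=(2B+1)^{2R+2}$. For $L$ so large that $\beta G\le\frac12$, (\ref{errors}) gives
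\begin{equation}\label{peierls}
\Pb(z\text{ is bad})\le\sum_{\kappa\ge1}\beta^\kappa G^{\kappa-1}\le2\beta
\end{equation}
for every $z$.

By Lemma~\ref{sweep}(ii), at any time $t$ the deviations of a given square are all at most $2\eps$, except with probability $(2B+1)\beta$. This is at most $\eps$ for large $L$. By translation invariance, $\Pb(\eta_i(t)=1)=\E\rho_c(t)$ for $i\in c$. Thus (\ref{strat}) holds with $3\eps$ in place of $\eps$, and $\eps$ was arbitrary. In the setting of Theorem~\ref{high}, every requirement on $L$ was independent of $T$, $S$ and $k$. This proves Theorems~\ref{main}, \ref{high} and \ref{robust}(i).

\emph{Finite populations.} Regard a configuration on the torus as a periodic configuration in the plane. Lemma~\ref{sweep} and the construction of $\Gamma(z)$ are unchanged. The bound (\ref{errors}) holds as long as the squares involved project injectively to the torus. For large $N$ this is so for every walk of length at most $2M_0+4$, where $M_0=\lfloor c_1N\rfloor$ and $c_1>0$ is small in terms of $\ell$ and $R$.

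Walks of length at most $M_0$ contribute at most $2\beta$ to (\ref{peierls}). If some bad point up to time index $n$ has a longer walk, take an earliest such point. By (\ref{length}) its walk has length in $(M_0,2M_0+4]$, and hence at least $M_0/(2R+2)$ valleys. Up to periodicity there are at most $N^2(n+1)$ starting points. Therefore
\[
\Pb((v,n)\text{ is bad})\le2\beta+N^2(n+1)\,2^{1-M_0/(2R+2)} .
\]
If $c_0$ is small, the last term tends to zero as $N\to\infty$, uniformly for $nt_1\le e^{c_0N}$. Concluding as before proves Theorem~\ref{robust}(ii). \qed

\section{Conclusions}\label{conclusions}

We have proved that WSLS with dynamic aspirations can sustain long-range sublattice order in two dimensions. For every prisoner's dilemma this happens on suitable rod lattices, at small noise per neighbor and sufficiently large range. Independence of the initial condition and the local character of the patterns, both observed in Ref.~\cite{Amaral}, are therefore not guaranteed by the update rule.

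In the ordered state the poor are dissatisfied whichever strategy they use. They keep switching, and so they cooperate half of the time. This cooperation enriches their neighbors, who are satisfied and go on defecting. About a quarter of the population thus cooperates, even at arbitrarily high temptation, and nearly all of the benefit goes to the other class. On a broken-rod lattice nothing in the network distinguishes the two classes, and the initial state decides which one is rich. A small subsidy does not undo the division, because islands of the opposite phase still shrink.

Three questions remain open. First, we have not proved or excluded long-range order on the nearest-neighbor square lattice. That lattice has a point reflection exchanging its sublattices, so neither phase is favored at a flat wall, and a different argument would be needed. Second, we have shown that the ordered states persist, but not how a symmetric initial condition evolves. Third, our conditions on noise and range are only sufficient, and the range they require is large. Simulations of rod lattices could locate the critical noise and find the smallest range at which stratification occurs.

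\end{document}
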